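# A FULL NT-STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION WITH SMOOTHED ITERATION COMPLEXITY BELOW $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We add momentum to the feasibility step of a full NT-step infeasible interior-point algorithm for semidefinite problems of order $n$ with $m$ constraints. Complementary optimal solutions of spectral norm at most $\xi$ are assumed to exist. With suitable parameters the algorithm needs $O(\sqrt n\,L)$ iterations of $O(\log\log n)$ NT-steps each, where $L$ is logarithmic in the accuracy and the size of the data. If the right-hand side and the objective carry Gaussian noise of spectral size $\sigma\xi$, the expected number of iterations, counted over the instances satisfying the assumption, falls to $O(n^{5/11}\sigma^{-2/11}L)$. With noise in the objective alone, the number is $\tilde O((m^{1/4}+(n/\sigma)^{1/3})L)$ with high probability. Both bounds hold for arbitrary constraint matrices.

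*2020 Mathematics subject classification*: primary 90C51; secondary 90C22, 60B20.

*Keywords and phrases*: semidefinite optimization, infeasible interior-point method, smoothed complexity, momentum.

## 1. Introduction

An infeasible interior-point method (IIPM) reduces the residuals of the constraints together with the duality gap. Roos [20] gave an IIPM for linear optimization that takes only full Newton steps. Mansouri and Roos [15] carried it over to semidefinite optimization (SDO) by means of the Nesterov–Todd (NT) direction [17]. Kheirfam [12] derived the feasibility step from a self-regular kernel and proved the bound $80n\log(\max\{n\xi^2,\|r_b^0\|,\|R_c^0\|_F\}/\epsilon)$. Here $\xi$ bounds the spectral norm of an optimal pair, and $r_b^0$, $R_c^0$ are the initial residuals. A conjecture that would have replaced $n$ by $\sqrt n$ for the method of Roos was refuted by Gu and Roos [11].

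Other methods do reach square-root bounds. Self-dual embeddings need $O(\sqrt n)$ iterations per digit of accuracy [18, 23], and the recent barrier of Song and Zhang [21] needs $\tilde O(\sqrt m)$, where $m$ is the number of constraints. The smoothed analyses of Spielman and Teng [22] and Dunagan et al. [9] improve the logarithmic factor for linear optimization but keep the square root. Smaller exponents are known for special problems, such as network flows [7, 14] and $\ell_\infty$ regression to moderate accuracy [5].

We show that, under the hypothesis of [12], the square root can be beaten for arbitrary constraint matrices once the remaining data are randomly perturbed. For noise of any fixed size relative to $\xi$, and up to logarithms, the factor $n$ in [12] becomes $n^{5/11}$ for every $m$, and $n^{1/3}$ for $m\le n^{4/3}$. This improves on $\min\{\sqrt m,\sqrt n\}$ by a power of $n$ whenever $m\ge n^{a}$ with $a>2/3$. To our knowledge, no smoothed bound of this kind was known for SDO. Without noise our worst-case bound only matches that of the embeddings, up to a factor $\log\log n$. The precise statement is Theorem 4.8.

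The algorithm borrows the idea of inertia from proximal methods [2], and its potential function contains a Bregman-type term as in [6]. Its iteration count is governed by the small eigenvalues of an optimal pair. We estimate their number in two ways. One is a quantitative form of generic strict complementarity [1]. The other combines an overcrowding estimate in the style of [19] with a covering argument, as was done in [4] for low-rank methods.

## 2. Preliminaries

Let $\mathbf S^n$ be the space of symmetric $n\times n$ matrices, with $X\bullet S=\mathbf{Tr}(XS)$. The spectral, Frobenius and Schatten 3-norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_3$. We write $Z=Z_+-Z_-$ for the splitting into positive and negative parts, and $|Z|=Z_++Z_-$. For linearly independent $A_1,\dots,A_m\in\mathbf S^n$ put $\mathcal AX=(A_i\bullet X)_i$. The problems are

$$\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\},\tag{P}$$

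$$\max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\}.\tag{D}$$

The hypothesis used in [12, 15] is that, for a known $\xi>0$, there are optimal solutions with

$$X^*S^*=0,\qquad X^*+S^*\preceq\xi I.\tag{H}$$

Let $r_b=b-\mathcal AX$ and $R_c=C-\mathcal A^*y-S$. A triple with $X,S\succ0$ is an *$\epsilon$-solution* if $\max\{X\bullet S,\|r_b\|,\|R_c\|_F\}<\epsilon$. We set

$$M=\xi\max\{1,\xi,\|\mathcal A\|\},\qquad L=\log(2nM/\epsilon),\qquad 0<\epsilon\le M,$$

where $\|\mathcal A\|$ is the operator norm from the Frobenius to the Euclidean norm. Arithmetic, including spectral decompositions, is exact.

Before starting, we divide $C$ by $\xi$ and $b$ by a number $\xi_P\ge\xi$, to be chosen in Section 4.3. Until Section 4.4 we work in these units, so that $X^*+S^*\preceq I$.

Proximity is measured by $\delta(X,S;\mu)=\|S^{1/2}XS^{1/2}/\mu-I\|_F$. Let $D\succ0$ satisfy $D^2SD^2=X$. A *centering step* adds to $(X,y,S)$ the solution of

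$$\mathcal A\Delta X=0,\qquad\mathcal A^*\Delta y+\Delta S=0,\qquad\Delta X+D^2\Delta SD^2=\mu S^{-1}-X.\tag{2.1}$$

We now define the new feasibility step. Let $c>0$ be a small absolute constant, and take parameters

$$\frac1{2\sqrt n}\le\gamma\le\frac12,\qquad\kappa=1-\gamma,\qquad0<\tau\le c\gamma,\qquad\mu^0=c\gamma^2,\qquad\delta_0=\frac{c^5}{\sqrt n}.\tag{2.2}$$

Write $\bar X=\mu S^{-1}$. The algorithm maintains two *momenta* $N,N'\in\mathbf S^n$ and two matrices $F,F'$ with

$$F^T(S+\gamma I)F=I,\qquad F'^T(\bar X+\gamma I)F'=I.$$

With $\Pi=FNF^T$ and $\Pi'=F'N'F'^T$, the feasibility direction solves

$$\begin{aligned}\mathcal A\Delta^fX&=r_b-\frac{\kappa\mu}\tau\mathcal A\Pi,\\ \mathcal A^*\Delta^fy+\Delta^fS&=R_c-\frac{\kappa\mu}\tau\Pi',\\ \Delta^fX+\mu S^{-1}\Delta^fS\,S^{-1}&=-\bar X.\end{aligned}\tag{2.3}$$

This is the NT system at the pair $(\bar X,S)$, with residuals shifted by the momenta. The scaled directions $D_X=\bar X^{-1/2}\Delta^fX\bar X^{-1/2}$ and $D_S=S^{-1/2}\Delta^fSS^{-1/2}$ satisfy $D_X+D_S=-I$. In the spirit of [16], we let $\theta$ be the largest number such that

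$$\theta\le c\tau,\qquad\theta^2\|D_XD_S\|_F\le c^2,\qquad\theta\max\{\|N\|_3,\|N'\|_3\}\le c\tau.\tag{2.4}$$

The feasibility step is the full step for (2.3) with its right-hand side multiplied by $\theta$.

> **Algorithm 1: Primal-dual infeasible IPM with momentum**
>
> **Input:** $\epsilon$; parameters (2.2); $X^0,S^0\succ0$ with $X^0S^0=\mu^0I$.
>
> Set $X=X^0$, $S=S^0$, $\mu=\mu^0$ and $N=N'=0$. Let $y$ minimize $\|R_c\|_F$. Set $F=(S+\gamma I)^{-1/2}$ and $F'=(X+\gamma I)^{-1/2}$.
>
> **while** the iterate, in the original units, is not an $\epsilon$-solution **do**
>
> 1. *Feasibility step:* solve (2.3), find $\theta$ from (2.4), and add $\theta(\Delta^fX,\Delta^fy,\Delta^fS)$ to the iterate.
> 2. *$\mu$-update:* $\mu^+=(1-\theta)\mu$.
> 3. *Centering steps:* apply (2.1) with $\mu^+$ until the proximity is at most $\delta_0$. Call the result $(X^+,y^+,S^+)$.
> 4. *Momentum update:* with $\eta=\theta/((1-\theta)\tau)$ and $U=F^T(S^+-S)F$, set $N^+=N+U-\eta N-\eta N|N|$ and $F^+=F(I+U)^{-1/2}$. Update $N'$ and $F'$ in the same way, using $U'=F'^T(\bar X^+-\bar X)F'$.

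One pass through the loop is a *main iteration*. It is *long* if $\theta=c\tau$, and *short* otherwise.

Finally, a *standard noise matrix* is a random $G\in\mathbf S^n$ with density proportional to $\exp(-n\|G\|_F^2/2)$. It satisfies $\mathbb P(\|G\|>3)\le2e^{-n}$ by [8, Theorem II.11].

## 3. Technical results

We use the following facts about matrix functions [3]. A Lipschitz function on $\mathbb R$ induces a map on $\mathbf S^n$ with the same Lipschitz constant in the Frobenius norm. Suppose that the function is smooth near the eigenvalues $z_i$ of $Z$. Then the derivative at $Z$ is diagonal in the orthonormal basis of $\mathbf S^n$ built from the eigenvectors of $Z$, and its entries are the divided differences at $(z_i,z_j)$, $i\le j$.

We also use the area formula [10]: if $\mathcal G$ is a Lipschitz map of a Euclidean space into itself and $\phi\ge0$ is measurable, then
$$\int\phi\,|\det\mathcal G'|\,dZ=\int\sum_{Z\in\mathcal G^{-1}(Y)}\phi(Z)\,dY.$$

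The first lemma is standard.

**LEMMA 3.1.** *If $\delta=\delta(X,S;\mu)\le1/3$, then a centering step keeps $X$ and $S$ positive definite, satisfies $\|S^{-1/2}\Delta SS^{-1/2}\|_F\le2\delta$, and gives proximity at most $\delta^2$.*

PROOF. Let $V=DSD/\sqrt\mu$, $d_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $d_S=D\Delta SD/\sqrt\mu$. Then $\delta=\|V^2-I\|_F$. The matrices $d_X,d_S$ are orthogonal and have sum $V^{-1}-V$, so $\|d_X\|_F^2+\|d_S\|_F^2\le\delta^2/(1-\delta)$. This gives the first two claims. The new squared proximity is $\mathbf{Tr}(E^2)$, where $E=(V+d_X)(V+d_S)-I$. This is at most the squared Frobenius norm of the symmetric part of $E$, which is $\frac12(d_Xd_S+d_Sd_X)$. Finally, $\|d_X\|_F\|d_S\|_F\le\delta^2$. □

**LEMMA 3.2.** *Let $u\in\mathbf S^n$, $\|u\|\le1/4$, $0\preceq T\preceq I$ and $U=T^{1/2}uT^{1/2}$. Then*

$$\mathbf{Tr}(Tu^2(I+u)^{-1})\ge\|U\|_F^2-\|U\|_3^3+\tfrac12\mathbf{Tr}(Tu(I-T)u).$$

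PROOF. The function $q(t)=t^2/(1+t)-t^2/2$ is convex on $[-1/4,1/4]$, and $q(0)=0$. For a unit eigenvector $e$ of $U$ we have $\|T^{1/2}e\|\le1$, so Jensen's inequality gives $q(e^TUe)\le e^TT^{1/2}q(u)T^{1/2}e$. Hence $\mathbf{Tr}\,q(U)\le\mathbf{Tr}(Tq(u))$. Now use $\mathbf{Tr}(Tu^2)-\|U\|_F^2=\mathbf{Tr}(Tu(I-T)u)$ and $t^2/(1+t)\ge t^2-|t|^3$. □

In the next two lemmas $\mathcal A,\bar b,\bar C$ are arbitrary, $0<\sigma\le1$, and $G,G'$ are independent standard noise matrices.

**LEMMA 3.3.** *Let $b=\bar b+\sigma\mathcal AG'$ and $C=\bar C+\sigma G$. Let $\mathcal S$ be the event that optimal solutions with $X^*S^*=0$ exist. On $\mathcal S$ they are almost surely unique. For $t>0$, the number $k(t)$ of eigenvalues of $X^*+S^*$ below $t$ satisfies*

$$\mathbb E[k(t)^2\mathbf 1_{\mathcal S}]\le2n^2t/\sigma.$$

PROOF. Let $P$ be the orthogonal projection onto $\ker\mathcal A$, and $P^\perp=I-P$. The matrix $Y=P^\perp X+PS$ is the same for all solutions of the linear equations in (P) and (D), and it determines their solution set in $(X,S)$. Its density $\rho$ is proportional to $\exp(-n\|Y-\bar Y\|_F^2/2\sigma^2)$ for some $\bar Y$. In particular, $\mathbb E\|Y-\bar Y\|_F\le\sigma\sqrt n$.

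For $s\ge0$ put $\chi_s(\lambda)=\lambda+s\min\{\lambda,t\}$ and

$$\mathcal G_s(Z)=P^\perp\chi_s(Z_+)+P\chi_s(Z_-),\qquad J_s=|\det\mathcal G_s'|.$$

The complementary optimal pairs are exactly the pairs $(Z_+,Z_-)$ with $\mathcal G_0(Z)=Y$. They form a convex set, so the fibres of $\mathcal G_0$ are convex. By the area formula, almost every fibre meets each ball in a finite set, and therefore has at most one point. This proves uniqueness. Since $\mathcal G_s$ is $\mathcal G_0$ composed with a bijection, its fibres have the same cardinalities.

We claim that $J_s(Z)\ge(1+s)^{k^2/2}J_0(Z)$ almost everywhere, where $k$ counts the eigenvalues of $Z$ in $(-t,t)$. We have $\mathcal G_s'=P^\perp\Omega_1-P\Omega_2$, where $\Omega_1,\Omega_2$ are the diagonal operators of divided differences of $\chi_s(z_+)$ and $-\chi_s(z_-)$. Their entries are nonnegative and nondecreasing in $s$. At the $k(k+1)/2$ positions with $|z_i|,|z_j|<t$, both entries are $1+s$ times their values for $s=0$.

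Multiplying by the reflection $P^\perp-P$ gives $J_s=|\det(P^\perp\Omega_1+P\Omega_2)|$. Expand this determinant by multilinearity in the columns. Each monomial contains, for each position, the entry of either $\Omega_1$ or $\Omega_2$. Its coefficient is

$$\det(P^\perp R+P(I-R))=\det\bigl(\tfrac12(I+(P^\perp-P)(2R-I))\bigr)$$

for a coordinate projection $R$. This is nonnegative because $(P^\perp-P)(2R-I)$ is orthogonal. The claim follows.

Write $\mathcal G_s(Z)=\mathcal G_0(Z)+sE$, where $\|E\|_F\le t\sqrt n$. The area formula and the claim give

$$\mathbb P(\mathcal S)=\int\rho(\mathcal G_s)J_s\,dZ\ge\mathbb E\Bigl[\mathbf 1_{\mathcal S}(1+s)^{k(t)^2/2}\frac{\rho(Y+sE)}{\rho(Y)}\Bigr].$$

Using $e^x\ge1+x$, we obtain

$$\tfrac12\log(1+s)\,\mathbb E[k(t)^2\mathbf 1_{\mathcal S}]\le\frac n{\sigma^2}\bigl(st\sigma n+\tfrac12s^2t^2n\bigr).$$

Divide by $s$ and let $s\to0$. □

**LEMMA 3.4.** *Let $C=\bar C+\sigma G$ and $\ell=\log(2n/\sigma)$. With probability at least $1-2e^{-n}-(2n)^{-m}$, every $S=C-\mathcal A^*y$ with $0\preceq S\preceq I$ has $k$th smallest eigenvalue at least $\sigma k/(100n)$, for all $8\sqrt{m\ell}\le k\le n$.*

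PROOF. Fix $k$ and put $t=\sigma k/(50n)$. For fixed $\bar Y$ let $Y=\bar Y+\sigma G$. Let $\mathcal B(\bar Y)$ be the event that $\|G\|\le3$, $Y\succeq0$, and the number $j$ of eigenvalues of $Y$ below $t$ is at least $k$.

The map $Y\mapsto Y-(tI-Y)_+$ is injective. On $\mathcal B(\bar Y)$ its Jacobian is at least $2^{j^2/2}$, and $(tI-Y)_+$ has rank $j$ and norm at most $t$. The map therefore lowers the logarithm of the density by at most

$$\frac n{\sigma^2}\bigl(3\sigma tj+\tfrac12t^2j\bigr)\le0.07j^2.$$

As the image has probability at most one, $\mathbb P(\mathcal B(\bar Y))\le e^{-k^2/4}$.

The matrices $\bar C-\mathcal A^*y$ of norm at most $4$ have a $t/4$-net in the spectral norm with at most $(1+64/t)^m\le e^{12m\ell}$ elements. Suppose that $\|G\|\le3$ and that some $S$ violates the conclusion for $k$. Take a net point $Y_0$ within $t/4$ of $S-\sigma G$. Then

$$S\preceq Y_0+(t/4)I+\sigma G\preceq S+(t/2)I,$$

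so $\mathcal B(Y_0+(t/4)I)$ occurs. Summing over the net and over $k\ge8\sqrt{m\ell}$ gives probability at most $2e^{-4m\ell}\le(2n)^{-m}$. □

## 4. Analysis of the feasibility step

We assume (H). Up to and including Lemma 4.5, the constants implied by $O(\cdot)$ are absolute and independent of $c$, and $c$ is taken small enough in terms of them. After that, $c$ is fixed.

### 4.1. Effect of the feasibility step

Consider one main iteration, starting with $\delta(X,S;\mu)\le\delta_0$. For any quantity $q$ write $\mathrm dq=q^+-q$. Put

$$\beta=1-\theta,\qquad h=\theta/\beta=\tau\eta,\qquad u=S^{-1/2}\,\mathrm dS\,S^{-1/2},\qquad u'=\bar X^{-1/2}\,\mathrm d\bar X\,\bar X^{-1/2}.$$

By the definition of $\bar X$ and by (2.4),

$$(I+u)(I+u')=\beta I,\qquad\max\{\eta,\ \eta\|N\|_3,\ \eta\|N'\|_3\}\le2c.\tag{4.1}$$

**LEMMA 4.1.** *The iteration is well defined, it takes $O(\log\log3n)$ centering steps, and $\|u\|,\|u'\|=O(c)$. If the second inequality in (2.4) is tight, then $\|uu'\|_F\ge c^2/2$.*

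PROOF. Let $v=\theta D_S$, so that $\theta D_X=-(\theta I+v)$. Since $\|v(\theta I+v)\|_F\le c^2$, both $v$ and $\theta D_X$ have norm at most $2c$. Also,

$$(I+\theta D_X)(I+v)=\beta I+\theta^2D_XD_S,\qquad\|\bar X^{-1/2}X\bar X^{-1/2}-I\|_F\le\delta_0.$$

So the feasibility step gives positive definite matrices with proximity at most $(c^2+2\delta_0)/\beta\le2c^2$. Lemma 3.1 bounds the number of centering steps, and summing their displacements gives $\|u-v\|_F=O(c^2)$. Hence $\|u\|,\|u'\|=O(c)$, and $\|U\|\le\|u\|$, $\|U'\|\le\|u'\|$, so step 4 is defined. Finally, $\|u(\theta I+u)-v(\theta I+v)\|_F=O(c^3)$ and $uu'=-u(\theta I+u)(I+u)^{-1}$. □

The matrix $F$ equals $(S+\gamma I)^{-1/2}$ times an orthogonal matrix. We may move that factor into $N$ by conjugation, without changing $\Pi$ or any scalar quantity below. In analysing one iteration we therefore take $F=(S+\gamma I)^{-1/2}$, and likewise for $F'$. Define

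$$T=S(S+\gamma I)^{-1},\qquad W=I-T=\gamma F^2,\qquad\Omega=\gamma I+W,\qquad\Theta=S(S+\sqrt\mu I)^{-1},$$

$$B=F^T(S-S^*)F,\qquad Q=U-\eta N,\qquad\Gamma=\mathbf{Tr}(\Theta\Omega u^2)+\mathbf{Tr}(TuWu).$$

The *stored energy* and the *dissipation* are

$$\mathcal E=\tfrac12\|N\|_F^2+\tau(N+I)\bullet B-\tau\log\det(S+\gamma I),\qquad\mathcal D=\frac{\Gamma+\|Q\|_F^2}\eta+\eta\|N\|_3^3.$$

A prime denotes the same expression formed from $(\bar X,X^*,F',N',u')$. Note that $U=T^{1/2}uT^{1/2}$. Since $\mu\le c\gamma^2$,

$$\Theta+\Theta'=I,\qquad\Theta-T=\Bigl(1-\frac{\sqrt\mu}\gamma\Bigr)\Theta W,\qquad\Theta-\kappa T\succeq\tfrac14\Theta\Omega,\qquad TT'\preceq c\,WW'.\tag{4.2}$$

For a square matrix $E$ let $\|E\|_\Omega=\|E\Omega^{1/2}\|_F$. Then $\|U\|_\Omega^2\le\mathbf{Tr}(T\Omega u^2)\le\Gamma$. As $\eta N=U-Q$ and $\Omega\preceq2I$,

$$\|U\|_\Omega\le\sqrt{\eta\mathcal D},\qquad\|N\|_\Omega\le3\sqrt{\mathcal D/\eta}.\tag{4.3}$$

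Finally, let

$$g=\frac{X\bullet S^*+X^*\bullet S}\mu,\qquad\Lambda=\log\det(\bar X+S+2\sqrt\mu I),$$

$$\mathcal H=\frac1\eta\mathbf{Tr}(\Theta u^2(I+u)^{-1})-\kappa N\bullet U-\kappa\tau\eta N\bullet(B+U).$$

**LEMMA 4.2.** $\tau\,\mathrm d(g+\Lambda)+\mathcal H+\mathcal H'\le O(c)(\mathcal D+\mathcal D')+O(c^5/\eta)$.

PROOF. Define $X_1,S_1,E_1$ by

$$\theta X_1=\bar X^+-\beta\bar X,\qquad\theta S_1=S^+-\beta S,\qquad\theta(X_1+E_1)=X^+-\beta X.$$

By (2.3) and (2.1), the matrices $\hat X=X_1+E_1+\kappa\mu\Pi/\tau$ and $\hat S=S_1+\kappa\mu\Pi'/\tau$ satisfy the linear equations of (P) and (D). Thus $(\hat X-X^*)\bullet(\hat S-S^*)=0$. Expanding and multiplying by $-\tau h/\mu$ gives

$$\begin{aligned}&\tau\,\mathrm dg-\frac{\tau h}\mu X_1\bullet S_1-\kappa h\,\Pi\bullet(S_1-S^*)-\kappa h\,\Pi'\bullet(X_1-X^*)\\&\qquad=\kappa^2\eta\mu\,\Pi\bullet\Pi'+\frac{\tau h}\mu E_1\bullet\hat S.\end{aligned}\tag{4.4}$$

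Since $hS_1=hS^++\mathrm dS$, we have $h\,\Pi\bullet(S_1-S^*)=N\bullet U+\tau\eta N\bullet(B+U)$, and similarly with primes.

Let $\varphi(t)=t^2/(\eta(1+t))+\tau t$. From (4.1), $(\theta I+u)(\theta I+u')=\beta uu'$ and $-\tau uu'/\theta=\varphi(u)=\varphi(u')$. Hence

$$-\frac{\tau h}\mu X_1\bullet S_1=-\frac\tau\theta\mathbf{Tr}(uu')=\mathbf{Tr}(\Theta\varphi(u))+\mathbf{Tr}(\Theta'\varphi(u')).$$

The left side of (4.4) is therefore $\tau\,\mathrm dg+\mathcal H+\mathcal H'+\tau\mathbf{Tr}(\Theta u+\Theta'u')$. By concavity of $\log\det$,

$$\begin{aligned}\mathrm d\Lambda&\le\mathbf{Tr}\bigl(\Theta^2u+\Theta'^2u'+2(\sqrt\beta-1)\Theta\Theta'\bigr)\\&=\mathbf{Tr}(\Theta u+\Theta'u')-\Theta\Theta'\bullet\bigl((I+u)+\beta(I+u)^{-1}-2\sqrt\beta I\bigr)\\&\le\mathbf{Tr}(\Theta u+\Theta'u').\end{aligned}$$

It remains to bound the right side of (4.4). With $R=(TT')^{1/2}=\sqrt\mu FF'$, (4.2) and (4.3) give

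$$\eta\mu\,\Pi\bullet\Pi'=\eta\mathbf{Tr}(NRN'R)\le c\eta\|N\|_\Omega\|N'\|_{\Omega'}\le9c\sqrt{\mathcal D\mathcal D'}.$$

Next, $\|\theta S^{1/2}E_1S^{1/2}\|_F=O(\mu\delta_0)$. By (4.1), the matrix

$$S^{-1/2}\hat SS^{-1/2}=I+u+u/h+(\kappa/\tau)T'^{1/2}N'T'^{1/2}$$

has spectral norm $O(1/h)$. So the last term in (4.4) is $O(\tau\delta_0\sqrt n/h)=O(c^5/\eta)$. □

**LEMMA 4.3.** $\mathcal H\ge\kappa\,\mathrm d\mathcal E+\mathcal D/6$ *and* $\mathcal H'\ge\kappa\,\mathrm d\mathcal E'+\mathcal D'/6$.

PROOF. By symmetry it suffices to prove the first inequality. Write $\Theta=(\Theta-\kappa T)+\kappa T$. By (4.2) and Lemma 3.2,

$$\mathbf{Tr}(\Theta u^2(I+u)^{-1})\ge\Gamma/5+\kappa(\|U\|_F^2-\|U\|_3^3).\tag{4.5}$$

We have $\|U\|_F^2/\eta-N\bullet U=\|Q\|_F^2/\eta+N\bullet Q$. Since $\mathrm dN=Q-\eta N|N|$,

$$\tfrac12\mathrm d\|N\|_F^2\le N\bullet Q-\eta\|N\|_3^3+\|Q\|_F^2+\eta^2\|N\|\,\|N\|_3^3.$$

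Moreover,

$$\|U\|_3^3\le4\|Q\|\,\|Q\|_F^2+4\eta^3\|N\|_3^3.\tag{4.6}$$

The numbers $\eta$, $\eta\|N\|$ and $\|Q\|$ are $O(c)$. Therefore

$$\frac{\|U\|_F^2-\|U\|_3^3}\eta-N\bullet U\ge\tfrac12\mathrm d\|N\|_F^2+\frac12\Bigl(\frac{\|Q\|_F^2}\eta+\eta\|N\|_3^3\Bigr).\tag{4.7}$$

For the last term of $\mathcal H$, put $\check B=B+U$ and $J=(I+U)^{-1/2}$, so that $B^+=J\check BJ$. Let $\psi=\log\det(S+\gamma I)-\mathbf{Tr}B$. Then

$$\mathrm d\psi=\check B\bullet U(I+U)^{-1}-\mathbf{Tr}(U-\log(I+U)).$$

Substituting $\eta N=U+N-N^+-\eta N|N|$, we obtain

$$\eta N\bullet\check B=\mathrm d(\psi-N\bullet B)+e,\tag{4.8}$$

where

$$e=\check B\bullet U^2(I+U)^{-1}+\mathbf{Tr}(U-\log(I+U))+N\bullet U+(JN^+J-N^+)\bullet\check B-\eta N|N|\bullet\check B.$$

Since $0\preceq S^*\preceq I$, we have $-W/\gamma\preceq\check B\preceq2I$. Both $\check B$ and $I$ thus lie between $\pm2\Omega/\gamma$. For square matrices $E_2,E_3$ it follows that

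$$\max\{|\mathbf{Tr}(E_2\check BE_3^T)|,\ |\mathbf{Tr}(E_2E_3^T)|\}\le\frac2\gamma\|E_2\|_\Omega\|E_3\|_\Omega.$$

Also $\|E_2E_3\|_\Omega\le\|E_2\|\,\|E_3\|_\Omega$. By (4.3), the first, second, third and fifth terms of $e$ are therefore $O(\mathcal D/\gamma)$.

With $J_1=J-I$, the fourth term equals $2\mathbf{Tr}(N^+\check BJ_1)+\mathbf{Tr}(N^+J_1\check BJ_1)$. Here $\|J_1\|_\Omega\le\|U\|_\Omega$. From $N^+=U+(I-\eta I-\eta|N|)N$ we get $\|N^+\|_\Omega\le\|U\|_\Omega+\|N\|_\Omega$ and $\|N^+\|=O(1/\eta)$. So this term is $O(\mathcal D/\gamma)$ too.

As $\tau\le c\gamma$, we conclude that $\tau|e|=O(c)\mathcal D$. Now combine (4.5), (4.7) and (4.8), using $\kappa\ge1/2$. □

### 4.2. Upper bound for the number of short iterations

Define the potential

$$\Phi=\tau(g+\Lambda)+\kappa(\mathcal E+\mathcal E')+\kappa\tau n(\log\gamma-1).$$

**LEMMA 4.4.** *A long iteration has $\mathrm d\Phi\le1$. A short iteration has $\mathrm d\Phi\le-c^5$.*

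PROOF. Lemmas 4.2 and 4.3 give

$$\mathrm d\Phi\le-(\mathcal D+\mathcal D')/7+O(c^5/\eta).$$

In a long iteration $\eta\ge c$, which proves the first claim. For the second, it is enough to show that $c^4=O(\eta(\mathcal D+\mathcal D'))$.

If the third inequality in (2.4) is tight, then $\eta\max\{\|N\|_3,\|N'\|_3\}\ge c$, and so $\eta(\mathcal D+\mathcal D')\ge c^3$.

Otherwise the second inequality is tight, and Lemma 4.1 gives

$$c^4/4\le\|uu'\|_F^2=\mathbf{Tr}(\Theta u^2u'^2)+\mathbf{Tr}(\Theta'u'^2u^2).$$

By (4.1), $u'$ is a function of $u$ and $u'^2\preceq4(\theta^2I+u^2)$. Hence

$$\tfrac14\mathbf{Tr}(\Theta u^2u'^2)\le\theta^2\mathbf{Tr}(\Theta u^2)+\mathbf{Tr}((\Theta-T)u^4)+\|T^{1/2}u^2\|_F^2.$$

Each of the first two terms is at most $\Gamma$, by $\theta^2\le\gamma$ and (4.2). For the third, put $R=T^{1/2}uW$, so that $\|R\|_F^2\le\Gamma$ and $T^{1/2}u=UT^{1/2}+R$. Then

$$T^{1/2}u^2=U^2T^{1/2}+UR+Ru.$$

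By (4.6), $\|U^2\|_F^2\le\|U\|_3^3\le4\eta\mathcal D$. Therefore $\mathbf{Tr}(\Theta u^2u'^2)=O(\eta\mathcal D)$, and the same holds with primes. □

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $X^*+S^*$. Define

$$f(t)=\log\Bigl(1+\frac\gamma t\Bigr),\qquad\Psi(\mu)=\sum_{i=1}^nf(\lambda_i+\sqrt\mu),$$

$$p(t)=\frac1t-\frac\kappa{t+\gamma},\qquad\tilde g=S^*\bullet p(S)+X^*\bullet p(\bar X).$$

The function $f$ is convex and decreasing, and $\Psi(\mu)\ge n\gamma/3$ for $\mu\le1$. The function $p$ is decreasing, with $p(t)\ge\gamma/t$ and $p(t)\ge-f'(t)\ge\gamma/(t+\gamma)^2$. We measure the quality of the starting point by

$$\omega=\tilde g^0+\gamma\mathbf{Tr}(X^0+S^0).$$

**LEMMA 4.5.** *For any $S\succ0$ and $\bar X=\mu S^{-1}$,*

$$\mathbf{Tr}f(\bar X+S)\le\tilde g/12+12\Psi(\mu).\tag{4.9}$$

*Moreover, $\Phi\ge-40\tau\Psi(\mu)$ at every main iterate, and $\Phi^0\le\tau\omega$.*

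PROOF. Work in an eigenbasis of $S$. Let $z_i\ge2\sqrt\mu$ and $\zeta_i$ be the diagonal entries of $\bar X+S$ and $X^*+S^*$. Then $\tilde g\ge\sum\zeta_ip(z_i)\ge-\sum\zeta_if'(z_i)$. By convexity, and since $f'<0$,

$$f(z_i)+\frac{\zeta_i}{12}f'(z_i)\le f\Bigl(\frac{\zeta_i}{12}+\sqrt\mu\Bigr)\le12f(\zeta_i+\sqrt\mu).$$

Summing and applying Jensen's inequality gives (4.9).

Let $q_i=z_i+\gamma+\mu/\gamma$. These are the eigenvalues of $(S+\gamma I)(\bar X+\gamma I)/\gamma$, and $I-T-T'$ has eigenvalues $(\gamma-\mu/\gamma)/q_i$. Hence

$$\Phi=\tau\Bigl(\tilde g+\frac{(X-\bar X)\bullet S^*}\mu-\sum_i\phi_i\Bigr)+\kappa\bigl(\tfrac12\|N\|_F^2+\tau N\bullet B+\tfrac12\|N'\|_F^2+\tau N'\bullet B'\bigr),$$

where

$$\phi_i=\kappa\frac{\gamma-\mu/\gamma}{q_i}+\log\frac{q_i}{z_i+2\sqrt\mu}-\gamma\log q_i.$$

The first two terms of $\phi_i$ lie in $[0,f(z_i)]$. The third lies between $-\gamma z_i$ and $\gamma\log(1+1/z_i)\le f(z_i)$. Initially $X=\bar X$ and $N=N'=0$, so $\Phi^0\le\tau\omega$.

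In general, (4.9) gives $\sum\phi_i\le\tilde g/4+36\Psi(\mu)$. Also $|(X-\bar X)\bullet S^*|/\mu\le\delta_0\tilde g/\gamma\le2c^5\tilde g$. Finally, $\frac12\|N\|_F^2+\tau N\bullet B\ge-\frac12\tau^2\|B\|_F^2$, and

$$\|B\|_F^2\le n+S^*\bullet(S+\gamma I)^{-2}\le n+S^*\bullet p(S)/\gamma.$$

Adding the primed estimates gives $\Phi/\tau\ge\tilde g/2-36\Psi(\mu)-\tau n\ge-40\Psi(\mu)$. □

**LEMMA 4.6.** *For $0<\bar\mu\le1/2$, Algorithm 1 stops or reaches $\mu\le\bar\mu$ within*

$$O\bigl(\tau^{-1}\log(1/\bar\mu)+\tau\omega+\tau\Psi(\bar\mu)\bigr)$$

*main iterations.*

PROOF. Consider the iterations that end with $\mu>\bar\mu$. At most $\log(1/\bar\mu)/(c\tau)$ of them are long. By Lemmas 4.4 and 4.5, $c^5$ times the number of short ones is at most the number of long ones plus $\tau\omega+40\tau\Psi(\bar\mu)$. □

### 4.3. Starting points and values for the parameters

We use two settings, each governed by one number $K$.

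*Start I* ($2\le K\le2\sqrt n$). Take

$$\gamma=1/K,\qquad\tau=c/K,\qquad\xi_P=\xi/(c\gamma^3),\qquad X^0=\mu^0I,\qquad S^0=I.$$

Here $X^*\preceq c\gamma^3I$ and $p(1)\le2\gamma$, so $\omega\le5n\gamma\le15\Psi(\mu^0)$.

*Start II* ($n^{3/7}\le K\le\sqrt n$). Take

$$\gamma=\tfrac12\sqrt{n/K^3},\qquad\tau=c/(2K),\qquad\xi_P=\xi.$$

The starting point comes from a contracted Peaceman–Rachford iteration [13]. In the rest of this subsection $\mu=\mu^0$. For $x>0$ put $\tilde x=\mu p(\mu/x)$ and $\tilde s=\mu p(x)$. As $x$ grows, $\tilde x$ increases from $0$ to $\infty$ and $\tilde s$ decreases from $\infty$ to $0$. So $x$, $\tilde x$ and $\tilde s$ are functions of $w=\tilde x-\tilde s\in\mathbb R$, and $\tilde x+\tilde s$ is 1-Lipschitz in $w$.

For $Z\in\mathbf S^n$ let $\mathcal T(Z)=\hat X-\hat S$, where

$$\mathcal A\hat X=b,\qquad\mathcal A^*\hat y+\hat S=C,\qquad\hat X+\hat S=\tilde x(Z)+\tilde s(Z).$$

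This is an NT system with $D=I$. Put $\alpha=1/K$. Starting from $Z=0$, repeat $Z:=\mathcal T(Z)/(1+\alpha)$ until $R=\mathcal T(Z)-(1+\alpha)Z$ satisfies $\|R\|_F\le\alpha$. Then set $X^0=x(Z)$ and $S^0=\mu(X^0)^{-1}$.

Both settings satisfy (2.2).

**LEMMA 4.7.** *Start II takes $O(K\log2n)$ repetitions and gives $\omega=O(K^2+\Psi(\mu^0))$.*

PROOF. For two solutions of the linear equations of (P) and (D), the primal and dual differences are orthogonal. Their sum and their difference therefore have equal Frobenius norms. It follows that $\mathcal T$ is nonexpansive and that, with $Z^*=X^*-S^*$,

$$\|\mathcal T(Z)-Z^*\|_F=\|\tilde x(Z)+\tilde s(Z)-X^*-S^*\|_F.\tag{4.10}$$

In particular, $\|\mathcal T(0)\|_F\le2\sqrt n$. Each repetition divides $\|R\|_F$ by at least $1+\alpha$, which gives the count.

At the final $Z$, let $\tilde X=\tilde x(Z)=\mu p(S^0)$ and $\tilde S=\tilde s(Z)=\mu p(X^0)$. By (4.10),

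$$\begin{aligned}4(\mu\tilde g^0-\tilde X\bullet\tilde S)&=-4(\tilde X-X^*)\bullet(\tilde S-S^*)\\&=\|Z-Z^*\|_F^2-\|\mathcal T(Z)-Z^*\|_F^2\\&\le-2(\alpha Z+R)\bullet(Z-Z^*)\\&\le\alpha(\|Z^*\|_F^2-\|Z\|_F^2)+\|R\|_F^2/\alpha\\&\le\alpha(2n-\|Z\|_F^2).\end{aligned}$$

Let $s=\mu/x$. We have $tp(t)=\gamma+\kappa\gamma/(t+\gamma)\le1$, and one of $x,s$ is at least $(x+s)/2$. So $\tilde x\tilde s/\mu=xp(x)\,sp(s)\le\gamma+2f(x+s)$. By (4.9), $\tilde X\bullet\tilde S/\mu\le\tilde g^0/6+27\Psi(\mu)$. Hence

$$\tilde g^0+(\alpha/\mu)\|Z\|_F^2=O(\alpha n/\mu+\Psi(\mu))=O(K^2+\Psi(\mu)).$$

Finally, $x\le\tilde x+c\gamma$, $s\le\tilde s+c\gamma$ and $\min\{\tilde x,\tilde s\}\le\sqrt\mu$, so $x+s\le|w|+1$. Thus $\gamma\mathbf{Tr}(X^0+S^0)\le2n\gamma+\gamma\|Z\|_F^2$. The condition $K\ge n^{3/7}$ gives $\gamma\le\alpha/\mu$, and the result follows. □

### 4.4. Complexity analysis

Let $\mathcal N$ be the number of main iterations needed to find an $\epsilon$-solution, plus the number of repetitions in Start II if it is used. By Lemma 4.1, the total number of NT systems solved is $O(\mathcal N\log\log3n)$. The theorem is stated in the original units, and all implied constants are absolute.

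**THEOREM 4.8.** *Let $A_1,\dots,A_m$ be linearly independent, let $\bar b,\bar C$ be arbitrary, and let $\xi>0$ and $0<\sigma\le1$. Let $G,G'$ be independent standard noise matrices, and put $\ell=\log(2n/\sigma)$. In each case below, the start and the number $K$ can be chosen from $n,m,\sigma$ and $L$ so that the stated bound holds.*

(a) *Every instance satisfying* (H) *has $\mathcal N=O(\sqrt n\,L)$.*

(b) *If $b=\bar b+\sigma\xi\mathcal AG'$ and $C=\bar C+\sigma\xi G$, then*

$$\mathbb E\bigl[\mathcal N\,\mathbf 1_{\{\text{(H) holds}\}}\bigr]=O\bigl(n^{5/11}\sigma^{-2/11}L\bigr).$$

(c) *If $C=\bar C+\sigma\xi G$, then with probability at least $1-2e^{-n}-(2n)^{-m}$,*

$$\mathcal N=O\bigl((m\ell)^{1/4}L+(n\ell/\sigma)^{1/3}L^{2/3}\bigr)$$

*simultaneously for all $b$ for which* (H) *holds.*

PROOF. We first relate $\mu$ to the accuracy. In the scaled units, (2.3) gives

$$\mathrm d(r_b/\mu)=\kappa\eta\,\mathcal A\Pi,\qquad\mathrm d(R_c/\mu)=\kappa\eta\,\Pi'.$$

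By (4.1), $\|\eta\Pi\|_F$ and $\|\eta\Pi'\|_F$ are at most $2c\sqrt n/\gamma\le n$. Initially $r_b=\mathcal A(X^*-X^0)$ and $\|R_c\|_F\le\|S^*-S^0\|_F$. Both starts have $\omega=O(n)$, so $\|X^0\|$ and $\|S^0\|$ are polynomially bounded in $n$. So are $1/\mu^0$ and $\xi_P/\xi$.

Since $\Psi(\bar\mu)=O(n\log(1/\bar\mu))$, Lemma 4.6 shows that the algorithm stops or reaches $\mu\le\bar\mu$ within $O(n\log(1/\bar\mu))$ iterations. In the latter case, in the original units,

$$\max\{X\bullet S,\|r_b\|,\|R_c\|_F\}\le M(2n)^{O(1)}\bar\mu\log(1/\bar\mu).$$

This is below $\epsilon$ for $\bar\mu=e^{-aL}$, where $a$ is a large absolute constant. For either start, Lemma 4.6 and the bounds of Section 4.3 now yield

$$\mathcal N=O\bigl(KL+\Psi(\bar\mu)/K\bigr),\tag{4.11}$$

and each of the $n$ terms of $\Psi(\bar\mu)$ is $O(L)$.

(a) Use Start I with $K=2\sqrt n$.

(b) Let $K=n^{5/11}\sigma^{-2/11}$. If $K>\sqrt n$, apply (a). Otherwise use Start II. The scaled data are as in Lemma 3.3, so $\mathbb E[k(t)\mathbf 1_{\mathcal S}]\le n\sqrt{2t/\sigma}$. Since $\Psi(0)=\int_0^\infty k(t)|f'(t)|\,dt$,

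$$\mathbb E[\Psi(0)\mathbf 1_{\mathcal S}]\le n\sqrt{\frac2\sigma}\int_0^\infty\frac{\gamma\,dt}{\sqrt t\,(t+\gamma)}=\pi n\sqrt{\frac{2\gamma}\sigma}=\frac{\pi n^{5/4}}{K^{3/4}\sigma^{1/2}}=\pi K^2.$$

As (H) implies $\mathcal S$ and $\Psi(\bar\mu)\le\Psi(0)$, taking expectations in (4.11) gives $O(KL)$.

(c) Let $K=2+(m\ell)^{1/4}+(n\ell/(\sigma L))^{1/3}$. If $K>2\sqrt n$, apply (a). Otherwise use Start I. The event of Lemma 3.4 does not depend on $b$. On that event, $X^*+S^*\succeq S^*$ gives $\lambda_k\ge\sigma k/(100n)$ for $k\ge8\sqrt{m\ell}$. Therefore

$$\Psi(\bar\mu)\le O(\sqrt{m\ell}\,L)+\sum_{k=1}^n\frac{100n\gamma}{\sigma k}=O\Bigl(\sqrt{m\ell}\,L+\frac{n\ell}{\sigma K}\Bigr)=O(K^2L).$$

Again (4.11) gives $\mathcal N=O(KL)$. □

**REMARK 4.9.** The bound in (b) is $o(\sqrt n\,L)$ when $\sigma n^{1/4}\to\infty$. Noise of this size is compatible with (H), even when $m$ is of order $n^2$. For example, let $n$ be even and impose $X_{11}+X_{22}=B_0$ on the two diagonal blocks of order $n/2$. Take $B_0=I$ before perturbation, $\|\bar C\|\le1$, $\xi=17$ and $\sigma=1/204$.

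If $\|G\|,\|G'\|\le3$, then $\frac12I\preceq B_0\preceq\frac32I$ and $\|C\|\le5/4$. Both problems are strictly feasible, and $\|X^*\|\le3$. Writing $S^*=C-\operatorname{diag}(Y,Y)$, the equation $S^*X^*=0$ gives $YB_0=(CX^*)_{11}+(CX^*)_{22}$, so $\|Y\|\le15$. Thus (H) holds with probability at least $1-4e^{-n}$, with $\sigma$ independent of $n$.
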